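\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Long-horizon mean--variance equilibria\\ with and without a risk-free asset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study time-consistent mean--variance portfolio selection
over long horizons, with constant market coefficients and a terminal payoff
perturbed by a nonlinear function of wealth. Without a risk-free asset, and for
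perturbations that are small in a norm requiring decay of their derivatives, we
prove that an equilibrium exists for all horizons. It stays close to the affine
equilibrium of Lam, Xu and Yin uniformly in the horizon, and it approaches an
affine rule exponentially fast. When the least attainable volatility is at most
the price of risk, the first-order sensitivity to such perturbations lies
between $e^{cS}$ and $e^{S/2}$, up to powers of the ratio of these two
parameters. Here $S$ is the squared Sharpe ratio of the affine strategy, and the
constant $1/2$ is optimal. With a risk-free asset, and for bounded
perturbations, we classify the nondegenerate equilibria that keep their shape in
time. Apart from the Basak--Chabakauri rule, they form one explicit family of
periodic travelling waves. Their values grow at every rate strictly between zero
and the classical rate, while their long-run Sharpe ratios take every value
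above the classical one.\\

\textbf{Key words:} mean--variance portfolio selection, time-inconsistency,
extended Hamilton--Jacobi--Bellman system, stability, turnpike, travelling wave.

\section{Introduction}

The mean--variance criterion of Markowitz (1952) does not obey the Bellman
principle. An investor can commit to the plan that is best at the initial date,
as in Zhou and Li (2000). Alternatively, following Strotz (1955), she can treat
her future selves as players in a game and look for an equilibrium. Bj\"ork and
Murgoci (2010) and Bj\"ork et al.\ (2017) describe such equilibria by an extended
Hamilton--Jacobi--Bellman (HJB) system.

With a bank account and constant coefficients, Basak and Chabakauri (2010) find
an equilibrium whose risky positions do not depend on wealth. Bj\"ork et al.\
(2014) restore this dependence through a state-dependent risk aversion. Lam et
al.\ (2016) observe that it is enough to remove the bank account: with two stocks,
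the equilibrium position is then an affine function of wealth. See also Pun
(2018). Lam et al.\ go on to examine numerically how the solution changes with
the horizon and which of the two models serves the investor better.

These solutions come from an affine \textit{Ansatz}, which a small nonlinear fee
on terminal wealth already rules out. In an expected utility problem, changing
the utility by at most $\epsilon$ changes the value by at most $\epsilon$,
whatever the horizon. The extended HJB system has no such comparison principle,
because each self reacts to the reactions of all later selves. It is therefore
unclear what the explicit formulas say about a long-term investor whose problem
is only approximately the idealized one.

The closest well-posedness results concern a fixed horizon. Lei and Pun (2024)
treat nonlocal parabolic systems arising in time-inconsistent games. L\"u et al.\
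(2026) prove well-posedness and continuous dependence on each finite interval,
for uniformly elliptic problems whose costs depend on the initial time; their
criterion has no variance term. Desmettre (2026) allows such a term and proves
convergence of discrete equilibria near a given smooth one. He uses a nilpotent
structure of the linearized system, which appears below as a triangular diffusion
matrix. Bayraktar et al.\ (2023) study stability for time-inconsistent stopping.
Long-horizon limits are known for optimal, rather than equilibrium, strategies:
see Cox and Huang (1992) for expected utility and Sun and Yong (2022) for
mean-field linear--quadratic control.

We prove three results on the nonlinear system over unbounded horizons. They
involve the least volatility $s$ of a fully invested portfolio and the largest
Sharpe ratio $\theta$ of a zero-cost portfolio. A risk-free asset exists exactly
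when $s=0$.

First, if $s>0$, the affine equilibrium is stable uniformly in the horizon, under
small perturbations with decaying derivatives. Far from maturity, such a
perturbation acts only as a small change of risk aversion
(Theorem~\ref{thm:stable}). Second, for $0<s\le\theta$ the first-order
amplification of these perturbations is exponential in the squared Sharpe ratio
of the strategy, up to powers of $\theta/s$. The optimal constant in the upper
bound is $1/2$ (Theorem~\ref{thm:sens}). Third, if $s=0$, a bounded perturbation
need never be forgotten. We find all nondegenerate travelling equilibria by
reducing the system to a planar Hamiltonian flow. They show that a periodic
perturbation of bounded size can remove any fraction in $(0,1)$ of the long-run
gain from investing (Theorem~\ref{thm:waves}). We know of no earlier results of
these types for the mean--variance system.

Section~\ref{sec:form} sets up the game, and Section~\ref{sec:main} states the
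theorems. Section~\ref{sec:comp} compares the two models, and
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem formulation in the game theoretic setting}\label{sec:form}

There are $N\ge2$ assets with constant mean return vector $\alpha$ and constant
volatility matrix $\sigma$, driven by a standard Brownian motion $W$. A bank
account, if present, corresponds to a zero row of $\sigma$. The vector $u$ of
amounts invested satisfies $\mathbf 1^\top u=X$, and
\[
dX_t=\alpha^\top u\,dt+u^\top\sigma\,dW_t .
\]
We assume throughout that $\sigma^\top$ is injective on $\mathbf 1^\perp$ and that
the $\alpha_i$ are not all equal. For two stocks, the first condition is the one
imposed by Lam et al.\ (2016).

Let $u_0$ minimize $|\sigma^\top u|$ subject to $\mathbf 1^\top u=1$. Let $u_1$
maximize $\alpha^\top u$ subject to $\mathbf 1^\top u=0$ and $|\sigma^\top u|=1$. Put
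\[
s=|\sigma^\top u_0|\ge0,\qquad \mu=\alpha^\top u_0,\qquad \theta=\alpha^\top u_1>0 .
\]
We multiply all prices by $e^{(\mu+s^2)(T-t)}$. This leaves terminal wealth
unchanged and replaces $\mu$ by $-s^2$; for $s=0$ it is the passage to forward
prices. Each portfolio of value $x$ can be written as $u=xu_0+vu_1+w$, where
$w\in\mathbf 1^\perp$ and $\sigma^\top w\perp\sigma^\top u_1$. Its drift and
variance rate are
\[
B^u=\theta v-s^2x,\qquad \Sigma^u=s^2x^2+v^2+|\sigma^\top w|^2 .
\]

Given continuous functions $\phi,\chi$ of polynomial growth, the reward is
\begin{equation}\label{eq:J}
J(t,x,u)=\E_{t,x}\{X_T+\chi(X_T)\}-\frac\gamma2\Var_{t,x}\{X_T+\phi(X_T)\}.
\end{equation}
The classical problem has $\phi=\chi=0$, and a wealth-dependent fee or bonus has
$\chi=\phi$. A random terminal transfer with conditional mean $\phi$ and
conditional variance $2(\phi-\chi)/\gamma$ also leads to \eqref{eq:J}. We choose
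the unit of money so that $\gamma=1$. Functions are written in terms of the
remaining time $\tau=T-t$, and $\jx=(1+x^2)^{1/2}$.

A control law $u(\tau,x)$ is \emph{admissible} if it is continuous, Lipschitz in
$x$ uniformly on $[0,T]$, and satisfies $\mathbf 1^\top u=x$. We use the
equilibrium notion of Bj\"ork and Murgoci (2010).

\begin{defn}
(Regular Equilibrium). For admissible $\hat u$ and $u$, let $u_\varepsilon$ equal
$u$ on $[t,t+\varepsilon)$ and $\hat u$ afterwards. The law $\hat u$ is an
\emph{equilibrium} if
\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\{J(t,x,\hat u)-J(t,x,u_\varepsilon)\}\ge0
\]
for all $t<T$, $x\in\R$ and $u$. It is \emph{regular} if $V=J(\cdot,\cdot,\hat u)$ and
$g=\E_{t,x}\{X_T+\phi(X_T)\}$ belong to $C^{1,2}([0,T]\times\R)$, their derivatives
have polynomial growth, and $g_x$ is bounded.
\end{defn}

The following result is standard; compare Bj\"ork et al.\ (2017).

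\begin{thm}\label{thm:ver}
(Verification Theorem). An admissible law $\hat u$ is a regular equilibrium if
and only if there are functions $V,g$ with the above regularity such that, with
$D=g_x^2-V_{xx}$,
\begin{equation}\label{eq:HJB}
\begin{aligned}
V_\tau&=\sup_u\{B^uV_x-\half\Sigma^uD\},&\qquad V(0,x)&=x+\chi(x),\\
g_\tau&=B^{\hat u}g_x+\half\Sigma^{\hat u}g_{xx},&g(0,x)&=x+\phi(x),
\end{aligned}
\end{equation}
and the supremum is attained at $\hat u$. They are then the functions of Definition~1.
\end{thm}

\begin{proof}
If \eqref{eq:HJB} holds, It\^o's formula shows that $X_T+\phi(X_T)$ has conditional
mean $g$ and conditional variance $\E\int\Sigma^{\hat u}g_x^2\,dt$, and then that
$V=J$. For the functions of Definition~1, the law of total variance gives
\[
J(t,x,u_\varepsilon)=\E V(\tau-\varepsilon,X^u_{t+\varepsilon})
-\half\Var\, g(\tau-\varepsilon,X^u_{t+\varepsilon}).
\]
The right derivative at $\varepsilon=0$ is $-V_\tau+B^uV_x-\half\Sigma^uD$, and it
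vanishes for $u=\hat u$. Thus the equilibrium condition is equivalent to the
first equation. The second is the martingale property of $g$.
\end{proof}

Where $D>0$, the maximizer has $w=0$ and $v=\theta V_x/D$. The next lemma is
proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:uniq}
Let $m=\jx$ if $s>0$ and $m=1$ if $s=0$. Let $u,\tilde u$ be regular equilibria for
the same $T,\phi,\chi$. Suppose that, for some constant $C$,
\[
|\sigma^\top u|+|\sigma^\top\tilde u|\le Cm,\qquad
\sigma^\top u\cdot\sigma^\top\tilde u\ge m^2/C,
\]
and that the functions belonging to $u$ satisfy $D\ge1/C$ and $m|g_{xx}|\le C$.
Then $u=\tilde u$.
\end{lem}

\section{Portfolio selection over long horizons}\label{sec:main}

\subsection{The affine equilibrium revisited}

Define functions $\rho$, $\eta=1-\rho$, $\ell$ and $S$ of $\tau$ by
\begin{equation}\label{eq:ODE}
\rho'=-\rho(s^2+\theta^2\eta^2),\qquad \ell'=\theta^2\rho\eta\,\ell,\qquad
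S'=\theta^2\rho,
\end{equation}
with $\rho(0)=\ell(0)=1$ and $S(0)=0$. Substitution shows that, for $\phi=\chi=0$,
system \eqref{eq:HJB} is solved by $u^0=xu_0+v^0u_1$ and
\begin{equation}\label{eq:affine}
v^0=\theta(\ell-\eta x),\qquad g^0=\frac\rho\ell\,x+S,\qquad
V^0=\frac\rho\ell\,x-\frac{\rho\eta}{2\ell^2}\,x^2+\frac S2 .
\end{equation}
From zero initial wealth, terminal wealth has mean $S$ and variance $S$. We
therefore call $S$ the squared Sharpe ratio of the strategy.

If $s=0$, then $\rho=\ell=1$ and $S=\theta^2\tau$. This is the solution of Basak and
Chabakauri (2010). If $s>0$, then \eqref{eq:affine} is a rewriting, for $N$ assets,
of the solution of Lam et al.\ (2016). In this case \eqref{eq:ODE} gives
\begin{equation}\label{eq:closed}
0<\rho\le e^{-s^2\tau},\qquad \ell=\Big(1+\frac{\theta^2\eta^2}{s^2}\Big)^{1/2},\qquad
S=\frac\theta s\arctan\frac{\theta\eta}{s}<\frac{\pi\theta}{2s}.
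\end{equation}
We measure the distance of a law from $u^0$ by its relative tracking error,
\[
\Delta_T(u)=\sup_{0\le\tau\le T,\ x\in\R}\frac{|\sigma^\top(u-u^0)|}{|\sigma^\top u^0|}.
\]

\subsection{Stability without a risk-free asset}

Let $\cH^k$ be the space with norm
$\|f\|_{(k)}^2=\sum_{j=0}^k\int_\R\jx^{2j}|f^{(j)}|^2dx$, and put
\[
\|(\phi,\chi)\|=|\chi(0)|+|\chi'(0)|+\|\phi'\|_{(2)}+\|\chi''\|_{(2)} .
\]
This is finite, for example, for every smooth fee schedule whose slope has
compact support. From now on, $C$ and $c_0$ denote positive absolute constants
unless stated otherwise.

\begin{thm}\label{thm:stable}
Let $s>0$. There is a constant $K_*$, depending only on $\theta/s$, with the
following property. If $\epsilon=\|(\phi,\chi)\|\le1/(2K_*)$, then there is a law
$\hat u=xu_0+vu_1$, defined for all $\tau\ge0$, which is a regular equilibrium for
every horizon. Moreover:
\begin{itemize}
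\item[(i)] $\Delta_T(\hat u)\le K_*\epsilon$ for every $T$, and
$|V-V^0|\le K_*\epsilon(1+\rho x^2)$ for all $\tau$ and $x$.
\item[(ii)] For each $T$, no other regular equilibrium has $\Delta_T\le1/2$.
\item[(iii)] There is a number $b_*$ with $|b_*|\le K_*\epsilon$ such that
\[
\big|v(\tau,x)-\theta\{(1+b_*)\ell-\eta x\}\big|\le K_*\epsilon\,\theta\,e^{-s^2\tau/64}\jx .
\]
\end{itemize}
If $s\le\theta$, one can take $K_*=e^{C\theta/s}$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The affine rule in (iii) is the unperturbed equilibrium for the risk aversion
$1/(1+b_*)$, so (iii) is a turnpike theorem. In the proof, the interaction
between selves can enlarge a perturbation only at a rate proportional to $\rho$.
This function is integrable over all horizons exactly when $s>0$.

\subsection{The size of the amplification}

For $s>0$, define the first-order sensitivity of the equilibrium in
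Theorem~\ref{thm:stable} by
\[
M_T=\limsup_{\|(\phi,\chi)\|\to0}\frac{\Delta_T(\hat u)}{\|(\phi,\chi)\|}.
\]

\begin{thm}\label{thm:sens}
Let $0<s\le\theta$ and $\Gamma=2\theta/s$. For every $T>0$, with $S=S(T)$,
\[
\Gamma^{-C}\exp\Big(\max\Big\{c_0S,\ \frac S2-\frac{CS^2}{\Gamma}\Big\}\Big)
\le M_T\le\Gamma^{C}\exp\Big(\frac S2\Big).
\]
The lower bound remains true if only perturbations with $\chi=\phi$ are allowed.
\end{thm}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

We note two consequences as $s/\theta\to0$.
\begin{itemize}
\item For horizons with $\log\Gamma\ll S\ll\Gamma$, we have $\log M_T\sim S/2$. So the
constant $1/2$ cannot be lowered.
\item By \eqref{eq:closed}, $\sup_T\log M_T$ has exact order $\theta/s$. So the
exponential form of $K_*$ cannot be avoided, and the stability degenerates as one
portfolio becomes riskless.
\end{itemize}

\subsection{Steady equilibria with a risk-free asset}

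Now let $s=0$. We look for equilibria whose shape persists over all horizons.

\begin{defn}
(Steady Equilibrium). Let $\phi,\chi$ be bounded. A law that is a regular
equilibrium for every horizon is \emph{steady} if, for some constants $c,c',\lambda$,
\[
V=x+\chi(x+c\,\theta^2\tau)+\half\lambda\theta^2\tau,\qquad
g=x+\phi(x+c\,\theta^2\tau)+c'\theta^2\tau .
\]
It is \emph{nondegenerate} if $V_x$, $g_x$ and $D$ lie between two positive constants.
\end{defn}

The Basak--Chabakauri rule is steady with $\lambda=1$. Thus $\lambda$ is the share
of the classical long-run gain that the investor obtains. For $k>1$, put
\[
I_\pm=\int_0^\pi(\sin^2\omega+k^2\cos^2\omega)^{\pm1/2}d\omega,\qquad I=I_+/I_- .
\]

\begin{thm}\label{thm:waves}
Let $s=0$. Up to translations in $x$ and additive constants in $\phi$ and $\chi$,
the nondegenerate steady equilibria are the Basak--Chabakauri rule and one family
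$(u^k)_{k>1}$. The perturbations $\phi_k,\chi_k$ belonging to $u^k$ are smooth and
have period $L$, where
\begin{equation}\label{eq:wave}
\begin{gathered}
L=\frac{(2I-1)^2I_-}{k(4I-3)},\qquad c=c'=\frac{(2I-1)^2}{(4I-3)(2k^2-I)},\\
\lambda=\frac{(2I-1)^2(8I-8+I/k^2)}{(4I-3)^2(2k^2-I)} .
\end{gathered}
\end{equation}
With the normalization $\phi_k(0)=\chi_k(0)=0$, the following hold.
\begin{itemize}
\item[(i)] $|\phi_k|,|\chi_k|\le2\pi$ for all $k$. As $k\downarrow1$, both functions tend to zero
uniformly, together with each of their derivatives.
\item[(ii)] The set of values of $\lambda$ is exactly $(0,1)$.
\item[(iii)] Under $u^k$,
\[
\lim_{T\to\infty}\frac{\E X_T-x}{\theta\sqrt{T\,\Var X_T}}=\frac{k(2I-1)}{2k^2-I},
\]
and the set of values of this limit is exactly $(1,\infty)$.
\item[(iv)] For the perturbation $(\phi_k,\chi_k)$ and each horizon, $u^k$ is the only
regular equilibrium with $|\sigma^\top u|$ bounded and $\inf v>0$.
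\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

If the investor kept the rule $u^0$, a bounded perturbation would change her
reward by only $O(\sqrt T)$. The loss in (ii) is of order $T$, so it comes from
the interaction between her selves. By (i), arbitrarily small periodic
perturbations cause losses that are unbounded in $T$. The limit in (iii) equals
one under $u^0$. Hence, among nondegenerate steady equilibria, the classical rule
has the highest growth of value and the lowest long-run Sharpe ratio.

\section{Comparison of the two models}\label{sec:comp}

On the basis of simulated paths, Lam et al.\ (2016) report that the model without
a bank account gives the larger reward in a bull market. Along a path, however,
the two investors hold different wealth. At equal nonnegative wealth the ranking
is always the opposite.

\begin{prop}\label{prop:value}
Let $s>0$ and $\phi=\chi=0$. For every $T>0$, every interest rate $r$ and every
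initial wealth $x_0\ge0$, adding a bank account strictly increases the value of the
affine equilibrium.
\end{prop}

\begin{proof}
The enlarged market has squared price of risk
$\bar\theta^2=\theta^2+(\mu-r)^2/s^2$, and its value is $x_0e^{rT}+\half\bar\theta^2T$.
In the original market, put $m=e^{(\mu+s^2)T}x_0\rho/\ell$, with all functions
evaluated at $\tau=T$. By \eqref{eq:affine}, the value there is
$V^0=m-\half(\eta/\rho)m^2+\half S$. By \eqref{eq:closed}, we have
$\eta/\rho\ge s^2T$ and $0\le m\le e^{\mu T}x_0$. Hence
$x_0e^{rT}\ge m\{1-(\mu-r)T\}$, and $S<\theta^2T$ gives
\[
V^0-x_0e^{rT}\le\{(\mu-r)m-\half s^2m^2\}T+\half S<\half\bar\theta^2T .\qedhere
\]
\end{proof}

This is not automatic. Bensoussan et al.\ (2019) show, in a related model, that a
short-selling constraint can raise the equilibrium value.

As an illustration, take the parameters of Lam et al.\ (2016): independent stocks
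with mean returns $0.2$ and $0.12$ and volatilities $0.3$ and $0.2$, and $r=0.04$.
For $\gamma=3$ and $T=x_0=1$, the values are about $1.115$ with the bank account and
$1.107$ without it. Without it, $\theta/s=4/3$ and $S<1.24$ at every horizon. With
it, $S=4T/9$. The wave with $k=2$ then has period about $2.20/\gamma$. It retains
about $62\%$ of the classical long-run gain, and its long-run Sharpe ratio is about
$21\%$ higher.

\section{Conclusion}\label{sec:concl}

At nonnegative wealth, removing the risk-free asset lowers the value of the affine
equilibrium. In return, that equilibrium describes all nearby problems, in the
sense of Theorem~\ref{thm:stable}, at every horizon. Its sensitivity becomes
exponentially large as a portfolio becomes nearly riskless. With a risk-free
asset, the classical rule is the endpoint of a continuum of steady equilibria
with different growth rates.

Theorem~\ref{thm:stable} is local, and its perturbations have decaying
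derivatives, whereas those of Theorem~\ref{thm:waves} are periodic. Uniqueness is
proved only in the stated classes. We have not treated large perturbations when
$s>0$, or the stability of the waves.

\appendix

\section{}\label{app:A}

\textbf{Proof of Lemma~\ref{lem:uniq}.} In this proof, constants may depend on the
market and on the two equilibria. Put $Y=\tilde V-V$, $G=\tilde g-g$,
$\mathbf v=\sigma^\top(u-xu_0)$ and $\vartheta=\theta\sigma^\top u_1$, and define
$\tilde{\mathbf v}$ likewise. The first order conditions are $D\mathbf v=\vartheta V_x$ and
$\tilde D\tilde{\mathbf v}=\vartheta\tilde V_x$. They give
\begin{align*}
Y_\tau&=\{\half\vartheta\cdot(\mathbf v+\tilde{\mathbf v})-s^2x\}Y_x-\half\hat\Sigma(\tilde D-D),\\
D(\tilde{\mathbf v}-\mathbf v)&=\vartheta Y_x-\tilde{\mathbf v}(\tilde D-D),\\
G_\tau&=B^{\tilde u}G_x+\half\Sigma^{\tilde u}G_{xx}
+(\tilde{\mathbf v}-\mathbf v)\cdot\{\vartheta g_x+\half(\mathbf v+\tilde{\mathbf v})g_{xx}\}.
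\end{align*}
Here $\hat\Sigma=\sigma^\top u\cdot\sigma^\top\tilde u$ and
$\tilde D-D=(g_x+\tilde g_x)G_x-Y_{xx}$. Both $\hat\Sigma$ and $\Sigma^{\tilde u}$ are
comparable to $m^2$, and
\begin{align*}
|Y_\tau-\half\hat\Sigma Y_{xx}|&\le Cm(|Y_x|+m|G_x|),\\
|G_\tau-\half\Sigma^{\tilde u}G_{xx}|&\le C(|Y_x|+m|G_x|+m|Y_{xx}|).
\end{align*}

Let $\Omega=\jx^{-j}$, with $j$ so large that the integrals below converge. Suppose
$f\in C^{1,2}$ has derivatives of polynomial growth. Integrating a difference
quotient by parts gives
$\half\frac d{d\tau}\int\Omega f_x^2=-\int f_\tau(\Omega f_x)_x$. If
$f_\tau=\half\Sigma f_{xx}+R$ with $\Sigma$ comparable to $m^2$, then
$|\Omega'|\le j\Omega/m$ and Young's inequality yield
\[
\frac d{d\tau}\int\Omega f_x^2+\frac1C\int\Omega m^2f_{xx}^2\le C\int\Omega(f_x^2+R^2/m^2).
\]
Apply this to $Y$ with the weight $\Omega$, and to $G$ with the weight $\Omega m^2$. Add
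a small multiple $\delta$ of the second inequality to the first, so that the term
in $Y_{xx}$ is absorbed. Then $\mathcal E=\int\Omega(Y_x^2+\delta m^2G_x^2)$ satisfies
$\mathcal E'\le C\mathcal E$ and $\mathcal E(0)=0$. Thus $Y_x=G_x=0$, so
$\tilde{\mathbf v}=\mathbf v$ and $\tilde u=u$. \qed

\section{}\label{app:B}

In the remaining appendices we choose the unit of time so that $\theta=1$. This
replaces $(\tau,s,v)$ by $(\theta^2\tau,s/\theta,v/\theta)$. In Appendices~\ref{app:B}
and~\ref{app:C}, the letter $K$ denotes a constant that depends only on $s$ and is
at most $\Gamma^C$ when $s\le1$. Put
\[
\kappa=1+s^2,\qquad a=\sqrt\rho,\qquad \nu=(s^2+\eta^2)^{1/2},\qquad A=\rho/\ell^2,
\qquad\beta=s^2/64 .
\]
Then $\eta'=\rho\nu^2$, $\ell=\nu/s$ and $A'=(\rho^2-\kappa)A$. We write
$B^0=v^0-s^2x$ and $\Sigma^0=s^2x^2+(v^0)^2$. Since $1\le\ell\le\sqrt\kappa/s$,
\begin{equation}\label{eq:ell}
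K^{-1}\jx^2\le\Sigma^0\le K\jx^2,\qquad |v^0|,\,|B^0|\le(\kappa\Sigma^0)^{1/2}.
\end{equation}

\textbf{Proof of Theorem~\ref{thm:stable}.}

\emph{Step 1: the equations for the perturbation.} Let $p=V_x$, $q=g_x$, $v=p/D$,
$B=v-s^2x$ and $\Sigma=s^2x^2+v^2$. Differentiating \eqref{eq:HJB}, and using $p=vD$
and $p_x=q^2-D$, gives
\begin{equation}\label{eq:pq}
q_\tau=(Bq+\half\Sigma q_x)_x,\qquad
p_\tau=(Bp-\half\Sigma D)_x=-\kappa p+Bq^2-\half\Sigma D_x .
\end{equation}
Write
\[
q=\sqrt A\,(a+h),\qquad p=A(v^0+\psi),\qquad n=-\psi_x,\qquad P=n+2ah+h^2 .
\]
Then $D=A(1+P)$ and
\begin{equation}\label{eq:v}
v-v^0=\frac{\psi-v^0P}{1+P}=\psi-vP .
\end{equation}
Subtracting the affine solution turns \eqref{eq:pq} into
\begin{equation}\label{eq:hpsi}
h_\tau=\partial_x\Phi_1+\half(\kappa-\rho^2)h-an,\qquad \psi_\tau=\rho\eta\psi-\Phi_2,
\end{equation}
where
\[
\Phi_1=\half\Sigma h_x+Bh-avP,\qquad \Phi_2=\half\Sigma P_x-B(2ah+h^2)+\rho vP .
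\]
With $\psi_0=\psi(\tau,0)$, we have $\psi=\psi_0-\int_0^xn$. The equation for $\psi$ is
equivalent to
\begin{equation}\label{eq:n}
n_\tau=\partial_x\Phi_2+\rho\eta n,\qquad (\psi_0/\ell)'=-\Phi_2(\tau,0)/\ell .
\end{equation}
Our unknown is $U=(z,\psi_0)$ with $z=(h,n)$, in the space
$\cY=\cH^2\times\cH^2\times\R$. Its initial value $(\phi',-\chi'',\chi'(0))$ has norm
at most $\epsilon$.

Split $\Phi_i=\Phi_i^0+R_i$. With $P^0=n+2ah$, the linear parts are
\[
\Phi_1^0=\half\Sigma^0h_x+B^0h-av^0P^0,\qquad
\Phi_2^0=\half\Sigma^0P^0_x-2aB^0h+\rho v^0P^0,
\]
and the remainders are
\begin{align*}
R_1&=(v-v^0)\{\half(v+v^0)h_x+h-aP\}-av^0h^2,\\
R_2&=(v-v^0)\{\half(v+v^0)P_x+\rho P-2ah\}+\Sigma^0hh_x+(\rho v^0-B)h^2 .
\end{align*}
The equations for $z$ take the form $z_\tau=\cL(\tau)z+\partial_xR$.

\emph{Step 2: the spaces.} The map $f\mapsto(\cosh y)^{1/2}f(\sinh y)$ is an isomorphism
from $\cH^k$ onto the Sobolev space $H^k(\R)$. Hence, for $k\ge1$, the space $\cH^k$ is an
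algebra, and its elements are bounded and $o(\jx^{-1/2})$ at infinity. Multiplication
by $x/\jx$ or $1/\jx$ is bounded on $\cH^k$, and $1/\jx\in\cH^k$. Hardy's inequalities give
\begin{equation}\label{eq:hardy}
\|f\|_{(0)}\le2\|xf_x\|_{(0)},\qquad \|\psi/\jx\|_{(3)}\le C(|\psi_0|+\|n\|_{(2)}).
\end{equation}
For an initial time $\tau_0\ge0$, put $e_\beta=e^{\beta(\tau-\tau_0)}$ and define, on $[\tau_0,\infty)$,
\[
\|U\|_\cX=\sup|\psi_0|+\sup\|e_\beta z\|_{(2)}+\|e_\beta z\|_{L^2\cH^3},\qquad
[R]=\|e_\beta R/\jx\|_{L^2\cH^2}.
\]

\emph{Step 3: the linear problem.} Regard $R$ as given. We claim that the system has
a unique solution, continuous with values in $\cY$, and that
\begin{equation}\label{eq:lin}
\|U\|_\cX\le K\exp\Big(C\kappa\int_{\tau_0}^\infty\rho\,d\tau\Big)\big(\|U(\tau_0)\|_\cY+[R]\big).
\end{equation}

Use the inner product $(z,\tilde z)=\int(h\tilde h+\frac14n\tilde n)\,dx$. We have
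$B^0_x=\rho-\kappa$, $v^0_x=-\eta$ and $\eta P^0-n=2ah-\rho P^0$. Integration by parts gives
\begin{align*}
(\cL z,z)={}&-\half\int\Sigma^0\big(h_x^2+\tfrac14n_x^2+\half a\,h_xn_x\big)\\
&+\int\big\{\half\rho\eta h^2+ah(2ah-\rho P^0)+\tfrac14\rho\eta n^2\big\}\\
&+\int\big\{-av^0hP^0_x+\half aB^0hn_x-\tfrac14\rho v^0P^0n_x\big\}.
\end{align*}
Since $a\le1$, the first line is at most $-\frac14(\Sigma^0z_x,z_x)$. The second is at most
$C\rho(z,z)$. By \eqref{eq:ell}, the third is at most
$Ca\int(\kappa\Sigma^0)^{1/2}|z||z_x|$. Young's inequality, the bound
$\Sigma^0\ge s^2x^2$ and \eqref{eq:hardy} now give
\begin{equation}\label{eq:level0}
(\cL z,z)\le-\tfrac18(\Sigma^0z_x,z_x)+C\kappa\rho(z,z)\le(C\kappa\rho-2\beta)(z,z).
\end{equation}

In the variable $y$ of Step 2, the operator $\cL$ has principal part
\[
\frac{\Sigma^0}{2\jx^2}\begin{pmatrix}1&0\\2a&1\end{pmatrix}\partial_y^2 .
\]
This matrix is at least $K^{-1}$ as a quadratic form for the weights $1,\frac14$. The
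coefficients of $\cL$ are polynomials in $\tanh y$ and $1/\cosh y$, with coefficients
bounded by $K$. Give $\cH^2\times\cH^2$ the equivalent inner product of $H^2(\R_y)$ with
these weights. Leibniz's rule and interpolation then give G\aa rding's inequality
\[
(\cL z,z)_{(2)}\le-K^{-1}\|z\|_{(3)}^2+K\|z\|_{(0)}^2 .
\]
We use Lions' theorem (Lions and Magenes, 1972, Chapter 3). For a Hilbert triple
$\mathsf V\subset\mathsf H\subset\mathsf V'$ and a bounded measurable family of forms
satisfying G\aa rding's inequality, it gives a unique solution in
$L^2\mathsf V\cap C\mathsf H$ on each finite interval, for data in $\mathsf H$ and forcing in
$L^2\mathsf V'$. The energy identity holds for this solution. With the triple
$H^3\subset H^2\subset H^1$, we obtain $z$ and
\begin{equation}\label{eq:level2}
\frac d{d\tau}\|z\|_{(2)}^2+K^{-1}\|z\|_{(3)}^2\le K\big(\|z\|_{(0)}^2+\|R/\jx\|_{(2)}^2\big).
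\end{equation}

By \eqref{eq:level0}, Gronwall's lemma and Young's convolution inequality, the norm
$\|e_\beta z\|_{L^2\cH^0}$ is bounded by the right side of \eqref{eq:lin}. Multiply
\eqref{eq:level2} by $e_\beta^2$, absorb the extra term $2\beta\|z\|_{(2)}^2$ by interpolation,
and integrate. This bounds both norms of $z$ in $\|U\|_\cX$. Finally,
$|\Phi_2(\tau,0)|\le K(\|z\|_{(2)}+\|R/\jx\|_{(2)})$, so \eqref{eq:n} bounds $\psi_0$. This
proves \eqref{eq:lin}.

\emph{Step 4: the nonlinear problem.} Take $\tau_0=0$. By \eqref{eq:v}, \eqref{eq:hardy} and
the algebra property, $U\mapsto(v-v^0)/\jx$ maps a fixed small ball of $\cY$ into $\cH^2$.
This map vanishes at zero and has Lipschitz constant $K$, uniformly in $\tau$.

Each term of $R_i/\jx$ contains one factor $(v-v^0)/\jx$ or $h$, and a further factor among
$h$, $n$, $\jx h_x$ and $\jx n_x$. The remaining factors are bounded multipliers of $\cH^2$
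that are Lipschitz in $U$. We estimate the first factor in $L^\infty\cH^2$, and the second,
with the weight $e_\beta$, in $L^2\cH^2$. On a small ball of $\cX$ this gives
\[
[R(U)-R(\tilde U)]\le K(\|U\|_\cX+\|\tilde U\|_\cX)\|U-\tilde U\|_\cX,\qquad R(0)=0 .
\]

Let $K_1=Ke^{C\kappa S(\infty)}$ be the constant in \eqref{eq:lin}. By \eqref{eq:closed} it is
finite, and it is at most $e^{C/s}$ if $s\le1$. If $KK_1^2\epsilon$ is small enough, solving the
linear problem with forcing $R(U)$ defines a contraction of the ball of radius $2K_1\epsilon$
in $\cX$. Its fixed point solves \eqref{eq:hpsi} for all $\tau\ge0$ and has $|P|\le1/2$. It
differs from the solution with $R=0$ by $O(\epsilon^2)$ in $\cX$.

\emph{Step 5: conclusion.} Define $p,q$ from $U$ as in Step 1, and set
\[
V=x+\chi+\int_0^\tau(Bp-\half\Sigma D),\qquad g=x+\phi+\int_0^\tau(Bq+\half\Sigma q_x).
\]
By \eqref{eq:pq}, we have $V_x=p$ and $g_x=q$. Thus $V,g\in C^{1,2}$ solve \eqref{eq:HJB}, with
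$D\ge A/2$. The functions $q$, $\jx q_x$, $p_x$ and $v_x$ are bounded, because $z$ and
$(v-v^0)/\jx$ are bounded in $\cH^2$. By Theorem~\ref{thm:ver}, $\hat u$ is a regular equilibrium.

We have $|v-v^0|\le KK_1\epsilon\jx$, which bounds $\Delta_T$ by \eqref{eq:ell}. Next,
$|V_x-V^0_x|=A|\psi|\le KK_1\epsilon\rho\jx$. At $x=0$ we have $V_\tau=vp/2$, and so
$|V_\tau-V^0_\tau|\le KK_1\epsilon\rho$ there. Integration proves (i).

Two vectors within relative distance $1/2$ of $\sigma^\top u^0$ make an angle of at most
$\pi/3$, and their inner product is at least $\Sigma^0/8$. Lemma~\ref{lem:uniq} therefore
gives (ii).

Finally, $|\Phi_2(\tau,0)|\le KK_1\epsilon e^{-\beta\tau}$. By \eqref{eq:n}, the ratio $\psi_0/\ell$
converges at rate $\beta$ to a limit $b_*$. By \eqref{eq:v},
\[
|v-v^0-\psi_0|=\Big|\int_0^xn+vP\Big|\le KK_1\epsilon e^{-\beta\tau}\jx .
\]
This proves (iii). All the requirements are met by $K_*=KK_1^2$. \qed

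\section{}\label{app:C}

\textbf{Proof of Theorem~\ref{thm:sens}.} Here $s\le1$. Only the linear system with $R=0$
occurs, so we drop the superscript from $v^0$, $B^0$, $\Sigma^0$ and $P^0$. Put
$\varsigma=\sqrt\Sigma$. By Step 4 and \eqref{eq:v}, $M_T$ is the norm of the linear map
\[
(\phi,\chi)\longmapsto(\psi-vP)/\varsigma\in L^\infty([0,T]\times\R).
\]

\begin{lem}\label{lem:half}
There is an absolute constant $\nu_0\in(0,1/2]$ such that every solution of the linear system
satisfies
\[
\|U(\tau)\|_\cY\le Ke^{(\tau-\tau_0)/2}\|U(\tau_0)\|_\cY
\qquad\text{if }0\le\tau_0\le\tau\text{ and }\nu(\tau)\le\nu_0 .
\]
\end{lem}

\begin{proof}
Let $\partial=\varsigma\partial_x$ and $b=v/\varsigma\in[-1,1]$. From
$\varsigma\varsigma_x=s^2x-\eta v$ and $v_\tau=-\rho\varsigma\varsigma_x$ we get
\begin{equation}\label{eq:slow}
|\varsigma_x|+|\varsigma_\tau/\varsigma|+|\partial b|+|b_\tau|+|B/\varsigma-b|+(1-a)+(\kappa-\rho^2)\le C\nu .
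\end{equation}
Put
\[
j=(1+b^2)^{-1/2},\qquad m=jb,\qquad f_1=\psi/\varsigma,\qquad f_2=j(h-bf_1).
\]
Then $j^2+m^2=1$ and $|m|\le1/\sqrt2$. Let $r$ denote any term bounded pointwise by
$C\nu(|f|+|\partial f|)$, and let $\simeq$ mean equality up to terms $r+\partial r$. By
\eqref{eq:slow}, we have $P=2h-\partial f_1+r$, and the linear version of \eqref{eq:hpsi} reads
\[
(f_1)_\tau\simeq\partial(\half\partial f_1-h+bf_1),\qquad
h_\tau\simeq\partial(\half\partial h-bh+b\,\partial f_1+f_1).
\]
Smooth functions of $b$ can be moved through the derivatives, up to terms of the same
type. Hence
\[
(f_1)_\tau\simeq\partial\{\half\partial f_1-j(1+b^2)f_2\},\qquad
(f_2)_\tau\simeq\partial\{\half\partial f_2+m\,\partial f_1+j(1-b^2)f_1\}.
\]

The adjoint of $\partial$ in $L^2(dx)$ is $-\partial-\varsigma_x$. In particular, the integrals of
$jb^2\partial(f_1f_2)$ and $m\,\partial(f_1^2-f_2^2)$ are $O(\nu)\int|f|^2$. It follows that
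\[
\frac12\frac d{d\tau}\int|f|^2\le\int Q+C\nu\int(|f|^2+|\partial f|^2),
\]
where
\[
Q=-\half|\partial f|^2-m\,\partial f_1\,\partial f_2+j(f_2\partial f_1-f_1\partial f_2)
-\tfrac m2(f_1\partial f_1-f_2\partial f_2).
\]
With $\xi_\pm=\partial f_1\pm\partial f_2$, this form is
\[
Q=\sum_\pm\Big\{-\frac{1\pm m}4\,\xi_\pm^2+\frac12\Big(j\pm\frac m2\Big)(f_2\mp f_1)\xi_\pm\Big\}.
\]
Since $j\le1-m^2/2$, we have $0<j+m/2\le(2-m)(1+m)/2$. Also
$(2-m)^2(1+m)=4-3m^2+m^3\le4$. Applying both facts to $m$ and $-m$ gives
$(j\pm m/2)^2\le1\pm m$. Maximizing over $\xi_\pm$, we obtain $Q\le\half|f|^2$.

Since $|m|\le1/\sqrt2$, we also have $Q\le C|f|^2-C^{-1}|\partial f|^2$. Take a convex
combination of the two bounds, giving the second a weight equal to a large multiple of
$\nu$. This is possible when $\nu\le\nu_0$, and it yields
\[
\frac d{d\tau}\int|f|^2\le(1+C\nu)\int|f|^2 .
\]
The function $\nu$ is increasing, and $\rho\ge1/2$ while $\nu\le\nu_0$. Therefore
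\begin{equation}\label{eq:intnu}
\int_0^\tau\nu\,d\tau\le2\int_0^1\frac{d\eta}{\sqrt{s^2+\eta^2}}\le C\log\Gamma .
\end{equation}
Thus $\|\psi/\jx\|_{(0)}+\|h\|_{(0)}\le Ke^{(\tau-\tau_0)/2}\|U(\tau_0)\|_\cY$.

To reach the norm of $\cY$, note that
$\|n\|_{(0)}^2=\int n_x\psi\le\|n\|_{(1)}\|\psi/\jx\|_{(0)}$. So \eqref{eq:level2} gives
\[
\frac d{d\tau}\|z\|_{(2)}^2\le K\big(\|\psi/\jx\|_{(0)}^2+\|h\|_{(0)}^2\big).
\]
Integrate this, and use $|\psi_0|\le C(\|\psi/\jx\|_{(0)}+\|n\|_{(0)})$.
\end{proof}

\emph{Upper bound.} Let $\tau_1$ be the first time at which $\nu\ge\nu_0$. For $\tau\le\tau_1$,
\eqref{eq:intnu} gives $\tau-S(\tau)=\int_0^\tau\eta\le C\log\Gamma$. By Lemma~\ref{lem:half},
$\|U(\tau)\|_\cY\le Ke^{S(\tau)/2}\|U(0)\|_\cY$ on this interval. For later times, apply
\eqref{eq:lin} with $\tau_0=\tau_1$. This costs only a factor $K$, because
$\int_{\tau_1}^\infty\rho\,d\tau=\int_{\eta(\tau_1)}^1\nu^{-2}d\eta\le\nu_0^{-2}$. Since
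$|\psi-vP|/\varsigma\le K\|U\|_\cY$, the upper bound follows.

\emph{Lower bound.} We show that, for a small absolute constant $\delta_0$,
\begin{equation}\label{eq:lower}
M_{\tau_*}\ge K^{-1}e^{(1/2-C\delta)\tau_*}\qquad\text{if }\tau_*\ge1\text{ and }\delta:=s\tau_*\le\delta_0 .
\end{equation}
Complex perturbations may be used, at the cost of a factor $2$. We have $s\le\delta$. On
$[0,\tau_*]$ we also have $\eta\le s\tan(s\tau)\le2\delta s$, so Lemma~\ref{lem:half} applies there.

Let $\cL^\infty$ be obtained from $\cL$ by setting $\ell=0$. That is, we replace $v$, $\Sigma$ and
$B$ by $-\eta x$, $\nu^2x^2$ and $-(\eta+s^2)x$. On $x>0$, the equation $z_\tau=\cL^\infty z$ has the
solutions $x^\zeta\hat z(\tau,\zeta)$, where $\hat z=(\hat h,\hat n)$, $\hat P=\hat n+2a\hat h$ and
\begin{align*}
\hat h'&=(\zeta+1)\{\half\nu^2\zeta\hat h-(\eta+s^2)\hat h+a\eta\hat P\}+\half(\kappa-\rho^2)\hat h-a\hat n,\\
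\hat n'&=(\zeta+1)\{\half\nu^2\zeta\hat P+2a(\eta+s^2)\hat h-\rho\eta\hat P\}+\rho\eta\hat n .
\end{align*}
Take $\hat z(0,\zeta)=(1,0)$, so that $\hat z$ is entire in $\zeta$. For
$\operatorname{Im}\zeta=1/s+\xi$ and $|\operatorname{Re}\zeta|\le6$, the matrix of this system is
\[
\begin{pmatrix}-1/2&-1\\-1&-1/2\end{pmatrix}+O(\delta+s|\xi|+s^2\xi^2).
\]
The constant matrix is symmetric, with eigenvalues $1/2$ and $-3/2$. Hence
\begin{equation}\label{eq:mode}
|\hat z(\tau,\zeta)|\le\exp\{(\half+C\delta)\tau+C\delta(|\xi|+\xi^2)\},\qquad\tau\le\tau_* .
\end{equation}
At $\zeta=i/s$, the ratio $\varrho=|\hat h+\hat n|/|\hat h-\hat n|$ starts at $1$ and satisfies
$\varrho'\le-2\varrho+C\delta(1+\varrho)^2$. For small $\delta_0$ it stays at most $1$, and it is at
most $1/2$ for $\tau\ge1$. Consequently, at $(\tau_*,i/s)$,
\begin{equation}\label{eq:grow}
|\hat h-\hat n|\ge e^{(1/2-C\delta)\tau_*},\qquad|\hat n|\ge\tfrac14|\hat h-\hat n|,\qquad
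|\hat P|\le3|\hat h-\hat n| .
\end{equation}

For a wealth level $\Lambda\ge2$, to be chosen below, define
\[
z^\infty(\tau,x)=\int_\R e^{(\zeta-i/s)^2}(x/\Lambda)^\zeta\,\hat z(\tau,\zeta)\,d\xi,
\qquad\zeta=i(1/s+\xi),
\]
for $x>0$, and $z^\infty=0$ for $x\le0$. By \eqref{eq:mode}, the contour can be shifted to
$\operatorname{Re}\zeta=\pm6$. This gives
\begin{equation}\label{eq:packet}
|(x\partial_x)^lz^\infty|\le Ke^{(1/2+C\delta)\tau}\min(x/\Lambda,\Lambda/x)^6,\qquad0\le l\le4 .
\end{equation}
The residual $(\cL-\cL^\infty)z^\infty$ is a sum of terms $x^{-1}(x\partial_x)^lz^\infty$ and
$x^{-2}(x\partial_x)^lz^\infty$ with $l\le2$, whose coefficients are bounded and depend only on
$\tau$. By \eqref{eq:packet}, its norm in $\cH^2$ is at most $K\Lambda^{-1/2}e^{(1/2+C\delta)\tau}$.

Choose $\phi=\chi=\int_0^xh^\infty(0,\cdot)$. Then $\|(\phi,\chi)\|\le K\Lambda^{1/2}$. The
corresponding $U(0)$ differs from $(z^\infty(0),0)$ only in the component $n=-\phi''$, whose norm
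is at most $K\Lambda^{-1/2}$. The pair $(z^\infty,0)$ satisfies the equation for $\psi_0$ exactly.
Put $\mathcal E=\Lambda^{-1/2}e^{(1/2+C\delta)\tau_*}$. Duhamel's formula and Lemma~\ref{lem:half} give
\begin{equation}\label{eq:error}
\|U(\tau_*)-(z^\infty(\tau_*),0)\|_\cY\le K\mathcal E .
\end{equation}

At time $\tau_*$, consider
\[
\Theta(x)=-\frac1x\int_0^xn^\infty+\eta P^\infty
=\int_\R e^{-\xi^2}(x/\Lambda)^\zeta\Big(\eta\hat P-\frac{\hat n}{\zeta+1}\Big)d\xi .
\]
Fourier inversion in $\log x$, together with \eqref{eq:grow} and $\eta\le2\delta s$, shows that
\[
\int_0^\infty|\Theta|\,\frac{dx}x\ge2\pi\Big|\eta\hat P-\frac{\hat n}{\zeta+1}\Big|_{\zeta=i/s}
\ge\frac s4\,e^{(1/2-C\delta)\tau_*}.
\]
Shifting the contour to $\operatorname{Re}\zeta=\pm1/2$ shows that the part of this integral outside
$[1,\Lambda^2]$ is at most $K\mathcal E$. For $x\ge1$, \eqref{eq:packet} and \eqref{eq:error} give
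$|\Theta-(\psi-vP)/x|\le K\mathcal E$. Therefore
\[
e^{(1/2-C\delta)\tau_*}\le K(\log\Lambda)\big(\Lambda^{1/2}M_{\tau_*}+\mathcal E\big).
\]
Take $\Lambda=(\Gamma^{C'}e^{2C\delta\tau_*})^4$, with $C'$ a large absolute constant. The term in
$\mathcal E$ is then at most half of the left side. This proves \eqref{eq:lower}, with a larger $C$.

Decrease $\delta_0$ so that $C\delta_0\le1/4$ in \eqref{eq:lower}. Given $T$, put
$\tau_*=\min(S,\delta_0/s)$. Then $\tau_*\le T$, and $\tau_*\ge2\delta_0S/\pi$ by \eqref{eq:closed}.
Suppose $\tau_*\ge1$. Since $M_T\ge M_{\tau_*}$, we get the bound with exponent $c_0S$. If
$S\le\delta_0/s$, we also get the exponent $S/2-CS^2/\Gamma$; otherwise this exponent is negative
for large $C$. Suppose finally that $\tau_*<1$. Then $S\le C$, and it suffices to show
$M_T\ge1/C$. This follows by taking one fixed nonzero $\phi=\chi\in C_c^\infty$, since
$\psi-vP=\phi''-\phi'$ at $\tau=0$. \qed

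\section{}\label{app:D}

\textbf{Proof of Theorem~\ref{thm:waves}.}

\emph{Step 1: reduction to a planar system.} Consider a nondegenerate steady equilibrium.
With $y=x+c\tau$, $F=2c-\lambda$ and $E=c'-c$, write
\[
V=\mathcal V(y)-\half F\tau,\qquad g=G(y)+E\tau,\qquad p=\mathcal V',\qquad q=G' .
\]
System \eqref{eq:HJB} becomes
\begin{equation}\label{eq:tw}
cp-\half F=\half vp,\qquad cq+E=vq+\half v^2q',\qquad v(q^2-p')=p .
\end{equation}
Use $G\in\R$ as the independent variable, and denote $d/dG$ by a dot. Put $Y=p/q$ and $Z=vq$.
The first two equations are equivalent to
\begin{equation}\label{eq:q}
2cq=Z+\frac FY,\qquad\frac{\dot q}q=\frac{F/Y-Z+2E}{Z^2}.
\end{equation}
In particular, $Z$ is $C^1$. The third equation reads $1-\dot Y-Y\dot q/q=Y/Z$. Combining it with
\eqref{eq:q}, and differentiating the first identity of \eqref{eq:q}, gives
\begin{equation}\label{eq:planar}
\dot Y=1-\frac{F+2EY}{Z^2},\qquad\dot Z=\frac F{Y^2}-1+\frac{2E}Z .
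\end{equation}
By nondegeneracy, the orbit stays in a compact subset of the open positive quadrant.

If the orbit is constant, then $\dot q/q$ is constant, and it vanishes because $\log q$ is
bounded. So $p$ and $q$ are constant, and they equal $1$ because $\phi$ and $\chi$ are bounded. This
is the Basak--Chabakauri rule. From now on, the orbit is not constant.

\emph{Step 2: $E=0$ and $F,c>0$.} Suppose $c=0$. Then $ZY=-F$, so $Y$ solves a scalar autonomous
equation, and $Z$ is strictly monotone. Since $\log q$ is bounded and $\dot q/q=2(E-Z)/Z^2$, both
limits of $Z$ equal $E$. This is impossible, so $c\ne0$.

On the closure of the orbit, $Z+F/Y$ is nonzero and has the sign of $c$. Its derivative along
the field \eqref{eq:planar} is $(Z+F/Y)(F/Y-Z+2E)/Z^2$. A rest point in this closure therefore
satisfies $F+2EY=ZY$ and $F+2EY=Z^2$. Thus $Z=Y$ and $(Y-E)^2=E^2+F$, and $2(Y-E)=Z+F/Y$ has the
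sign of $c$. So the closure contains at most one rest point.

The divergence of the field is $-4E/Z^2$. If $E\ne0$, Bendixson's criterion excludes periodic
orbits and homoclinic loops in the quadrant. By the Poincar\'e--Bendixson theorem, both limit sets
of the orbit then consist of the single rest point. The orbit is thus itself a homoclinic loop, a
contradiction. Hence $E=0$. Then $F>0$, since otherwise $\dot Y\ge1$, and $c>0$ by \eqref{eq:q}.

\emph{Step 3: integration.} Divide $G$, $Y$ and $Z$ by $\sqrt F$, keeping the same letters. Then
\eqref{eq:planar} is the Hamiltonian system
\[
\dot Y=1-Z^{-2},\qquad\dot Z=Y^{-2}-1 .
\]
Its nonconstant orbits are the closed convex curves $Z+1/Z+Y+1/Y=4k$ with $k>1$. Put
\[
Q=k+\sqrt{k^2-1}\,\sin\omega,\qquad\zeta=\sqrt{k^2-1}\,\cos\omega,\qquad
f=1+\zeta^2=Q(2k-Q).
\]
As $\omega$ runs over $[0,2\pi)$, the curve is traced once by
\[
Z=Q(1-\zeta/\sqrt f),\qquad1/Y=Q(1+\zeta/\sqrt f).
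\]
Here $Q=\half(Z+1/Y)$, so $\dot Q/Q=(1/Y-Z)/Z^2$. Since $dQ=\zeta\,d\omega$, we find
\[
dG=\frac{(\sqrt f-\zeta)^2}{2\sqrt f}\,d\omega .
\]
Note that $I_\pm=\int_0^\pi f^{\pm1/2}d\omega$. The derivative of
$(k^2-1)\sin\omega\cos\omega/\sqrt f$ is $(f^2-k^2)f^{-3/2}$, so $\int_0^\pi f^{-3/2}d\omega=I_+/k^2$.
Using $1/Q=(2k-Q)/f$ and discarding terms odd in $\sin\omega$ or $\cos\omega$, we obtain
\[
\oint dG=(2I-1)I_-,\qquad\oint Y\,dG=k(4I-3)I_-,\qquad\oint\frac{dG}Q=\frac{2k^2-I}k\,I_- .
\]

In the original variables, $q=\sqrt F\,Q/c$. The functions $\phi$ and $\chi$ are bounded exactly when
$G$, $\mathcal V$ and $y$ increase by the same amount $L$ over one period. This condition is
\[
L=\sqrt F\,(2I-1)I_-=Fk(4I-3)I_-=c\,\frac{2k^2-I}k\,I_- .
\]
It gives $\sqrt F=(2I-1)/\{k(4I-3)\}$ and, with $\lambda=2c-F$, the formulas \eqref{eq:wave}.

Conversely, fix $k>1$ and take these values of $F$ and $c$. Along the periodic orbit, define
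$q=(Z+F/Y)/(2c)$, $dy=dG/q$, $d\mathcal V=Y\,dG$ and $v=Z/q$. Then \eqref{eq:planar} implies
\eqref{eq:q} and \eqref{eq:tw}. The functions $p$, $q$, $v$ and $D=p/v$ are smooth, positive and
periodic. By Theorem~\ref{thm:ver}, they define a nondegenerate steady equilibrium $u^k$. This
completes the classification, and Lemma~\ref{lem:uniq} gives (iv).

\emph{Step 4: the ranges.} By the Cauchy--Schwarz inequality, $I_-^2<I_+\cdot I_+/k^2$. Also, $I$ is
the mean of $f$ for the weight $f^{-1/2}$, which decreases in $f$. So $I$ is at most the unweighted
mean of $f$. Together these give
\begin{equation}\label{eq:I}
k<I\le(1+k^2)/2 .
\end{equation}

We have $L\le2I_+/k\le2\pi$. Since $G$ and $\mathcal V$ are increasing, $|\phi_k|,|\chi_k|\le L$. As
$k\downarrow1$, the orbit shrinks to the rest point $(1,1)$, while $F,c\to1$ and $L\to\pi$. Smooth
dependence on initial data proves (i).

By \eqref{eq:wave} and \eqref{eq:I}, $\lambda>0$. Using $k^2\ge2I-1$ and writing $I=1+t$, we get
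\[
\lambda\le\frac{(2I-1)\{8(I-1)(2I-1)+I\}}{(4I-3)^2(3I-2)}
=\frac{1+11t+34t^2+32t^3}{1+11t+40t^2+48t^3}<1 .
\]
As $k\downarrow1$, $\lambda\to1$. As $k\to\infty$, monotone convergence gives $kI_-\to\infty$, so
$I/k^2\le\pi/(kI_-)\to0$. Hence $\lambda\le2c\le2(2I-1)/(2k^2-I)\to0$. Continuity proves (ii).

Since $\phi_k$ and $\chi_k$ are bounded, $\E X_T=x+cT+O(1)$. Likewise
\[
\Var\{X_T+\phi_k(X_T)\}=2(g-V)+O(1)=FT+O(1),
\]
so $\Var X_T=FT+O(\sqrt T)$. The limit in (iii) is therefore $c/\sqrt F=k(2I-1)/(2k^2-I)$. It
exceeds $1$ by \eqref{eq:I}, and it tends to $1$ as $k\downarrow1$. As $k\to\infty$, we have $I_+\ge2k$
and $I_-\to0$. Thus $I/k\to\infty$, and $c/\sqrt F\to\infty$. Continuity proves (iii). \qed

\section*{References}
\begin{description}
\item[\textmd{Basak,}] S., and Chabakauri, G. (2010). Dynamic mean--variance asset allocation.
\textit{Review of Financial Studies}, 23, 2970--3016.
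\item[\textmd{Bayraktar,}] E., Wang, Z., and Zhou, Z. (2023). Stability of equilibria in
time-inconsistent stopping problems. \textit{SIAM Journal on Control and Optimization}, 61(2), 674--696.
\item[\textmd{Bensoussan,}] A., Wong, K. C., and Yam, S. C. P. (2019). A paradox in time-consistency
in the mean--variance problem? \textit{Finance and Stochastics}, 23, 173--207.
\item[\textmd{Bj\"ork,}] T., Khapko, M., and Murgoci, A. (2017). On time-inconsistent stochastic
control in continuous time. \textit{Finance and Stochastics}, 21, 331--360.
\item[\textmd{Bj\"ork,}] T., and Murgoci, A. (2010). A general theory of Markovian time inconsistent
stochastic control problems. Working paper, SSRN 1694759.
\item[\textmd{Bj\"ork,}] T., Murgoci, A., and Zhou, X. Y. (2014). Mean--variance portfolio optimization
with state-dependent risk aversion. \textit{Mathematical Finance}, 24(1), 1--24.
\item[\textmd{Cox,}] J. C., and Huang, C.-F. (1992). A continuous-time portfolio turnpike theorem.
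\textit{Journal of Economic Dynamics and Control}, 16, 491--507.
\item[\textmd{Desmettre,}] S. (2026). Quantitative convergence of Markov equilibria for
time-inconsistent controlled diffusions. arXiv:2610.18376.
\item[\textmd{Lam,}] C. K., Xu, Y., and Yin, G. (2016). Dynamic portfolio selection without risk-free
assets. arXiv:1602.04975.
\item[\textmd{Lei,}] Q., and Pun, C. S. (2024). Nonlocality, nonlinearity, and time inconsistency in
stochastic differential games. \textit{Mathematical Finance}, 34, 190--256.
\item[\textmd{Lions,}] J.-L., and Magenes, E. (1972). \textit{Non-Homogeneous Boundary Value Problems
and Applications}, Vol.~I. Berlin: Springer.
\item[\textmd{L\"u,}] Q., Ma, B., and Wang, H. (2026). Global well-posedness of fully nonlinear
equilibrium HJB equations. arXiv:2612.24784.
\item[\textmd{Markowitz,}] H. (1952). Portfolio selection. \textit{The Journal of Finance}, 7(1), 77--91.
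\item[\textmd{Pun,}] C. S. (2018). Time-consistent mean--variance portfolio selection with only risky
assets. \textit{Economic Modelling}, 75, 281--292.
\item[\textmd{Strotz,}] R. H. (1955). Myopia and inconsistency in dynamic utility maximization.
\textit{The Review of Economic Studies}, 23, 165--180.
\item[\textmd{Sun,}] J., and Yong, J. (2022). Turnpike properties for mean-field linear-quadratic
optimal control problems. arXiv:2209.11466.
\item[\textmd{Zhou,}] X. Y., and Li, D. (2000). Continuous-time mean--variance portfolio selection: a
stochastic LQ framework. \textit{Applied Mathematics and Optimization}, 42(1), 19--33.
\end{description}

\end{document}
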